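\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[round,authoryear]{natbib}
\usepackage{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{example}[theorem]{Example}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\vol}{vol}

\title{Polynomial Smoothed Complexity of $k$-Means\\ with Bregman Divergences}
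\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The $k$-means method can take exponentially many iterations. For squared Euclidean distance and Gaussian perturbations of size $\sigma$, Arthur, Manthey and R\"oglin bounded the expected number by $O(n^{34}k^{34}d^{8}\sigma^{-6}\log^4 n)$. For general Bregman divergences, Manthey and R\"oglin obtained $\poly(n^{\sqrt k},1/\sigma)$ and $k^{kd}\poly(n,1/\sigma)$, and asked whether a polynomial bound holds. We prove such a bound for every Bregman divergence whose generator is polynomially conditioned on the data. The perturbations need only satisfy a stability condition under small shifts. In particular, the expected running time is polynomial for the Kullback--Leibler divergence under Dirichlet noise, and for the generalized I-divergence and the Itakura--Saito divergence under Gamma noise. In the Euclidean Gaussian case the same proof gives $O(n^{12}k^{14}d^{10}\sigma^{-6}\log^4 n)$. The main step is a change of variables along a depth-first search tree of the reassignment graph. It allows a fixed fraction of the near-ties in a slow iteration to be estimated one at a time.
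\end{abstract}

\section{Introduction}

This paper bounds the number of iterations of the $k$-means method on randomly perturbed data, when distance is measured by a Bregman divergence. An iteration makes little progress only if every reassigned point lies close to a tie between two centers, and the points entering and leaving each cluster almost cancel. Each near-tie is unlikely when the centers are fixed. The difficulty is that the centers depend on the very points being reassigned.

The $k$-means method \citep{Lloyd} alternately assigns each point to its nearest center and moves each center to the mean of its points. Its worst-case running time is exponential, already in the plane \citep{Vattani}. Smoothed analysis \citep{ST} explains why this is not seen in practice: an adversary chooses the input, the input is perturbed at random, and one bounds the resulting running time. \citet{AMR} proved a polynomial bound for squared Euclidean distance and Gaussian noise.

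Many applications use another distance. For a strictly convex function $\phi$, the Bregman divergence is
\begin{equation}\label{eq:bregman}
D(x,c)=\phi(x)-\phi(c)-\langle\nabla\phi(c),x-c\rangle .
\end{equation}
The mean of a cluster remains its best center, so the same algorithm applies \citep{BMDG}. Standard examples are the Kullback--Leibler divergence for word distributions \citep{DMK} and the Itakura--Saito divergence for speech \citep{LBG}. \citet{MR13} proved smoothed bounds of $\poly(n^{\sqrt k},1/\sigma)$ and $k^{kd}\poly(n,1/\sigma)$ in this setting. They left open whether the polynomial bound carries over to Bregman divergences and to the non-Gaussian perturbations that their domains require.

We answer this question by estimating the probability of the boundary layer $\{|D(x,c)-D(x,c')|\le w\}$ in two ways. As a set of points $x$, the layer is a slab. As a set of centers $c$, it is a shell that is thin along every ray from $x$. We show that in a slow iteration one of these two estimates can be applied many times in succession.

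\subsection{Contributions}

The main result is Theorem~\ref{thm:main}. Suppose that the data densities are stable under shifts of length $\tau$, up to a factor $M$ in total mass. Suppose also that the data lie in a convex set of diameter $R\tau$ on which $\nabla^2\phi$ has condition number $\kappa$. Then, simultaneously for all initial centers, the number of iterations is at most
\[
t\cdot O\bigl(n^{12}M^{10}k^{10}d^{4}\kappa^{5}R^{6}\bigr)
\]
except with probability $3t^{-\min\{d,3\}/2}$. Corollary~\ref{cor:kl} deduces polynomial expected running time for the Kullback--Leibler, generalized I- and Itakura--Saito divergences.

The theorem also improves the Euclidean theory. Corollary~\ref{cor:euclid} replaces the bound $O(n^{34}k^{34}d^8\sigma^{-6}\log^4n)$ of \citet{AMR} by
\[
O\bigl(n^{12}k^{14}d^{10}\sigma^{-6}\log^4n\bigr).
\]
For $d\le n$ this saves a factor of at least $(nk)^{20}$. The same corollary gives a polynomial bound for independent points with arbitrary bounded densities on the unit cube.

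The technical contribution is Proposition~\ref{prop:single}. It bounds the probability of a whole reassignment pattern, using neither Gaussian conditioning nor the quadratic form of the distance.

\subsection{Related literature}

The number of iterations is at most the number of Voronoi partitions, which is $n^{O(kd)}$ \citep{IKI}. Superpolynomial and exponential lower bounds are due to \citet{AV06} and \citet{Vattani}. The first smoothed bound was $\poly(n^k,1/\sigma)$ \citep{AV09}. It was improved by \citet{MR09} and made polynomial by \citet{AMR}. To our knowledge, the bounds of \citet{AMR} and \citet{MR13} quoted above are the best available when $k$ and $d$ may grow. A different line of work treats the method as a first-order algorithm \citep{PJL}; our concern is exact termination.

Several ingredients below come from the earlier smoothed analyses. Transition graphs, the distinction between balanced and unbalanced clusters, and the recovery of an unbalanced center from its reassigned points are due to \citet{AMR}. So is Lemma~\ref{lem:epoch}, which we reprove. The use of hyperplane estimates to keep centers apart, and the elimination of a center from three values of its cluster, also appear in this line of work \citep{AV09,MR09,AMR}. What we add is the tree coordinates, the shell estimate, and the count that makes the two boundary-layer estimates complementary.

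\subsection{Organization}

Section~\ref{sec:setup} defines the algorithm and the perturbation model. Section~\ref{sec:geometry} proves the elementary probability estimates. Section~\ref{sec:slow} shows that four slow iterations produce a certain graph, and Section~\ref{sec:patterns} shows that such graphs are unlikely. Section~\ref{sec:main} derives the running-time bounds, and Section~\ref{sec:scope} discusses their limits.

\section{Smoothed $k$-means model and notation}\label{sec:setup}

Throughout, $d\ge2$ and $2\le k\le n$, and $A,A_0$ denote absolute constants. The value of $A$ may change from line to line. Let $\Omega\subseteq\RR^d$ be open and convex, let $\phi:\Omega\to\RR$ be $C^2$ with positive definite Hessian, and define $D$ by~\eqref{eq:bregman}. The data are points $X_1,\dots,X_n\in\Omega$. A cluster is a set of indices, which we also identify with the corresponding points.

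The method starts from $k$ labelled centers in $\Omega$. In each iteration it assigns every $X_j$ to the center $c_i$ minimizing $D(X_j,c_i)$, with ties going to the smallest label. It then deletes empty clusters and replaces each remaining center by the mean of its cluster. This produces labelled partitions $\cP_1,\cP_2,\dots$, and the run ends at the first $t$ with $\cP_{t+1}=\cP_t$. Let $T$ be the largest such $t$ over all initial centers. The initialization may therefore depend on the perturbed data.

Let $\Psi(\cP)$ be the sum of the divergences from the points to their cluster means. For a cluster $C$ with mean $\bar c$, definition~\eqref{eq:bregman} gives $\sum_{j\in C}D(X_j,c)=\sum_{j\in C}D(X_j,\bar c)+|C|D(\bar c,c)$. Consider a step from clusters $C_i$ with means $c_i$ to clusters $C_i'$ with means $c_i'$, in which point $j$ goes from label $i(j)$ to label $i'(j)$. Then
\begin{equation}\label{eq:drop}
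\Psi(\cP_t)-\Psi(\cP_{t+1})
=\sum_j\bigl[D(X_j,c_{i(j)})-D(X_j,c_{i'(j)})\bigr]+\sum_i|C_i'|\,D(c_i',c_i),
\end{equation}
and every summand is nonnegative. If the decrease is zero, the surviving centers do not move and $\cP_{t+2}=\cP_{t+1}$. Hence no partition repeats before the run ends.

The function $x\mapsto D(x,c)-D(x,c')$ is affine, with gradient $\nabla\phi(c')-\nabla\phi(c)$. Two nonempty clusters come from distinct centers, so any two clusters of $\cP_t$ lie on opposite closed sides of a hyperplane. Moreover, $\cP_t$ is determined by the signs of $n\binom k2$ linear forms in $k(d+1)$ variables. Since $L$ linear forms in $p$ variables have at most $(2L+1)^p$ sign patterns,
\begin{equation}\label{eq:worst}
T\le W:=(nk^2)^{k(d+1)} .
\end{equation}

We need one assumption on the data and one on the divergence.

\begin{assumption}[Stability under shifts]\label{ass:shift}
The points $X_j$ are independent, with densities $p_j$. There are $\tau>0$, $M\ge1$ and measurable functions $g_j$ with $\int g_j\le M$ such that
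\[
p_j(x+v)\le g_j(x)\qquad\text{for all }x\in\RR^d\text{ and }\norm v\le\tau .
\]
\end{assumption}

\begin{example}[Standard perturbations]\label{ex:noise}
Assumption~\ref{ass:shift} holds in each of the following cases.
\begin{enumerate}[label=(\alph*),leftmargin=*]
\item \emph{Gaussian laws $\mathcal N(\mu,\sigma^2I)$, with $\tau=\sigma/(2\sqrt d)$ and $M=2$.} Take $g(x)=p(x)\exp(\tau\norm{x-\mu}/\sigma^2)$. With $u=\tau/\sigma$ and $Z$ standard normal, Gaussian concentration gives $\int g=\EE\ee^{u\norm Z}\le\exp(u\sqrt d+u^2/2)<2$.
\item \emph{Densities on $[0,1]^d$ bounded by $\Phi$, with $\tau=1/(2d)$ and $M=\ee\Phi$.} Take $g=\Phi$ on $[-\tau,1+\tau]^d$ and $g=0$ elsewhere.
\item \emph{Independent coordinates with unimodal densities bounded by $1/\sigma$, with $\tau=\sigma/(3d)$ and $M=2$.} In one coordinate, taking the supremum over shifts lengthens each nonempty superlevel interval by $2\tau$. The product of these suprema has integral at most $(1+2\tau/\sigma)^d<2$.
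\item \emph{Log-concave densities that are at least $\ee^{-d}\sup p$ on a ball $B(x_0,\sigma)$, with $\tau=\sigma/(4d)$ and $M=2$.} Let $u=1/(4d)$. Log-concavity between $x+v$ and $x_0-(1-u)v/u$ gives $p(x+v)\le\ee^{1/4}p((1-u)x+ux_0)$. The right side has integral $\ee^{1/4}(1-u)^{-d}<2$.
\end{enumerate}
\end{example}

\begin{assumption}[Conditioning]\label{ass:cond}
The set $K\subset\Omega$ is compact and convex, with diameter at most $R\tau$, where $R\ge1$. For some $a>0$ and $\kappa\ge1$ we have $aI\preceq\nabla^2\phi\preceq\kappa aI$ on $K$.
\end{assumption}

We do not require the laws to be supported on $K$. The main estimate holds on the event that the data fall in $K$, which lets us vary $K$ when the Hessian is unbounded.

Rescaling space and multiplying $\phi$ by a constant do not affect the algorithm. Until Theorem~\ref{thm:main} is proved, we therefore take $\tau=a=1$. Since $\nabla_cD(x,c)=\nabla^2\phi(c)(c-x)$, all $x,c,c'\in K$ then satisfy
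\begin{gather}
\tfrac12\norm{x-c}^2\le D(x,c)\le\tfrac\kappa2\norm{x-c}^2,\qquad
\norm{\nabla\phi(c)-\nabla\phi(c')}\ge\norm{c-c'},\label{eq:convex}\\
|D(x,c)-D(x,c')|\le\kappa R\norm{c-c'} .\label{eq:lip}
\end{gather}

Finally we fix the scales of the proof. Put $N=nM$ and $\gamma=\min\{d,3\}$. For a parameter $\lambda\in(0,1]$, let
\begin{equation}\label{eq:scales}
\begin{gathered}
\eta=\frac{\lambda}{A_0N^5k^5d^2\kappa^2R^2},\qquad
\Delta=\frac{\eta^2}{2n},\qquad
\theta=\frac{\lambda^{1/4}}{20\,dN^{5/4}},\\
\rho=\frac{\theta}{4\sqrt\kappa},\qquad
\varepsilon=\frac{300\,d\kappa^{3/2}R\,\eta}{\theta}.
\end{gathered}
\end{equation}
Here $\Delta$ is the decrease in cost that we will guarantee, and $\theta$ is the separation between centers. We take $A_0$ large. In particular $\Delta\le\eta\le\rho/2\le\theta/8\le1$.

\section{Boundary-layer geometry and small-ball control}\label{sec:geometry}

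\subsection{Averaging over shifts}

Assumption~\ref{ass:shift} enters only through the next lemma. It lets us replace the actual noise by any small noise that we choose. The replacement may be correlated across points.

\begin{lemma}[Shift lemma]\label{lem:shift}
Let $X$ be the vector formed by $m$ of the data points, and let $V=(V_1,\dots,V_m)$ be any random vector with $\norm{V_j}\le1$ for all $j$. For every Borel set $E\subseteq(\RR^d)^m$,
\[
\PP(X\in E)\le M^m\sup_x\PP(x+V\in E).
\]
\end{lemma}

\begin{proof}
Let $p$ and $g$ be the products of the corresponding $p_j$ and $g_j$. For each value $v$ of $V$,
\[
\PP(X\in E)=\int\1_E(x+v)\,p(x+v)\,dx\le\int\1_E(x+v)\,g(x)\,dx .
\]
Average over $v$ and use $\int g\le M^m$.
\end{proof}

For a single point, take $V$ uniform on the unit ball or on one of its diameters. This shows that a fixed ball of radius $w$ has probability at most $Mw^d$. It also shows that the $w$-neighborhood of a fixed hyperplane has probability at most $Mw$.

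\begin{lemma}[General position]\label{lem:general}
With probability at least $1-2\lambda^d$, both of the following hold.
\begin{enumerate}[label=\textup{(G\arabic*)},leftmargin=*]
\item Every nonzero $y\in\{-5d,\dots,5d\}^n$ with at most $5d$ nonzero entries satisfies $\norm{\sum_jy_jX_j}>9d^2\eta$.
\item No hyperplane has $5d$ data points within distance $10d\theta$.
\end{enumerate}
\end{lemma}

\begin{proof}
The number of vectors in (G1) is at most $\sum_{s\le5d}\binom ns(10d)^s\le n^{5d}\ee^{10d}$. For each one, condition on all points except one that has a nonzero coefficient. The inequality then fails with probability at most $M(9d^2\eta)^d$. The total is at most $(9\ee^{10}N^5d^2\eta)^d\le\lambda^d$.

For (G2), suppose that $5d$ points lie within $w=10d\theta$ of a hyperplane, and project them onto it. Among the projections, choose a simplex that spans their affine hull and has the largest volume. It has at most $d$ vertices. By Cramer's rule, every projection is an affine combination of these vertices with coefficients in $[-1,1]$. Hence some $d$ of the original points have the other $4d$ within distance $(d+1)w$ of their affine hull. Conditioning on those $d$ points bounds the probability by
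\[
\frac{n^{5d}}{(4d)!}\bigl(M(d+1)w\bigr)^{4d}\le n^{5d}(2Mw)^{4d}\le\bigl(20dN^{5/4}\theta\bigr)^{4d}=\lambda^d.\qedhere
\]
\end{proof}

\subsection{Slabs and shells}

We now bound the mass of the boundary layer, first with the point moving and then with a center moving. The second estimate requires no control of the third derivatives of $\phi$.

\begin{lemma}[Two boundary-layer estimates]\label{lem:layer}
Let $Y$ be uniform on a ball of radius $h$ in $\RR^d$.
\begin{enumerate}[label=\textup{(\alph*)},leftmargin=*]
\item If $c,c'\in K$ and $\norm{c-c'}\ge\theta/2$, then
\[
\PP\bigl(Y\in K,\ |D(Y,c)-D(Y,c')|\le3\kappa R\eta\bigr)\le\varepsilon/h .
\]
\item Let $x\in K$, $v\in\RR$ and $Q=\{c\in K:\norm{c-x}\ge\rho,\ |D(x,c)-v|\le2\kappa R\eta\}$. Then
\[
\PP\bigl(\operatorname{dist}(Y,Q)\le\eta\bigr)\le\varepsilon/h .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
In (a), the gradient bound in~\eqref{eq:convex} puts $Y$ within distance $6\kappa R\eta/\theta$ of a fixed hyperplane. A ball contains the double cone over its central section, so each one-dimensional marginal of $Y$ has density at most $d/(2h)$. The probability is therefore at most $6d\kappa R\eta/(\theta h)\le\varepsilon/h$.

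For (b), we first show that the $\eta$-neighborhood of $Q$ meets each ray from $x$ in a set of diameter at most $w:=24\kappa R\eta/\rho$. Let $\norm\omega=1$ and $0\le s<s'$. Suppose that $x+s\omega$ and $x+s'\omega$ are within $\eta$ of points $c,c'\in Q$, respectively. Put $u=c'-x$ and $c''=x+(s/s')u$. Then $c''\in K$ and $\norm{c''-c}\le2\eta$. By~\eqref{eq:lip} and the definition of $Q$,
\[
D(x,c')-D(x,c'')\le6\kappa R\eta .
\]
On the other hand, $\frac{d}{dt}D(x,x+tu)\ge t\norm u^2$ for $t\in[0,1]$, and $s'\le\norm u+\eta\le2\norm u$. Thus
\[
D(x,c')-D(x,c'')\ge\frac{\norm u^2}{2}\Bigl(1-\frac{s^2}{s'^2}\Bigr)\ge\frac{\norm u^2(s'-s)}{2s'}\ge\frac{\rho(s'-s)}4 ,
\]
which proves $s'-s\le w$.

Let $B$ be the ball, and let $E$ be its intersection with the $\eta$-neighborhood of $Q$. For $0\le t\le h/d$, obtain $E_t$ by moving each point of $E$ a distance $t$ directly away from $x$. Polar coordinates show that $\vol E_t\ge\vol E$. Every $E_t$ lies in the concentric ball of radius $(1+1/d)h$. A given point belongs to $E_t$ only for a set of $t$ of measure at most $w$. Integrating over $t$ gives
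\[
(h/d)\vol E\le w\,(1+1/d)^d\vol B .
\]
The probability is at most $\ee dw/h=96\ee d\kappa^{3/2}R\eta/(\theta h)\le\varepsilon/h$.
\end{proof}

\section{Slow iterations and transition graphs}\label{sec:slow}

This section is deterministic. A \emph{window} consists of five consecutive distinct partitions of a run, with no cluster deleted between them. It is \emph{slow} if $\Psi$ decreases by at most $\Delta$ over its four steps.

\begin{lemma}[Three values of a cluster; \citealp{AMR}]\label{lem:epoch}
In every window, some cluster takes at least three different values.
\end{lemma}

\begin{proof}
Suppose that every cluster takes at most two values. Fix a point $x$ that changes label, and let $J$ be the set of its labels in the window. Each cluster in $J$ has one value containing $x$ and one not containing it. The current label $i$ of $x$ therefore determines all clusters in $J$. Its next label is $F(i)$, the preferred label in $J$ given those clusters.

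Let $i_1,i_2$ be the first two preferences of $x$ in $J$ when every cluster takes its value without $x$. Then $F(i_1)\in\{i_1,i_2\}$, and $F(i)\in\{i,i_1\}$ for $i\ne i_1$. So $F$ preserves $\{i_1,i_2\}$, and every other label is fixed or is sent into this set. A self-map of a two-point set equals its third iterate. Hence $F^4=F^2$. This holds for every moving point, so the third and fifth partitions coincide, a contradiction.
\end{proof}

The \emph{transition graph} of a step has one vertex for each cluster. For each point $X_e$ moving from cluster $i$ to cluster $l$, it has an edge $e$ from $i$ to $l$. In any directed multigraph whose edges are labelled by distinct data indices, write
\[
q_i=\operatorname{indeg}(i)-\operatorname{outdeg}(i),\qquad
S_i=\sum_{e\text{ into }i}X_e-\sum_{e\text{ out of }i}X_e .
\]
A vertex is \emph{balanced} if $q_i=0$. Degree and connectivity ignore directions.

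\begin{definition}[Patterns]\label{def:pattern}
A \emph{pattern} is a connected, loopless, directed multigraph on $\{1,\dots,b\}$, $2\le b\le k$, with edges labelled by distinct data indices, such that
\begin{enumerate}[label=(\roman*),leftmargin=*]
\item every vertex has degree at least $2$;
\item every balanced vertex has degree greater than $5d$;
\item some vertex has degree greater than $5d/2$.
\end{enumerate}
It is \emph{realized} if its points lie in $K$ and there are $c_1,\dots,c_b\in K$ with
\begin{equation}\label{eq:vertex}
\norm{S_i-q_ic_i}\le\eta\qquad\text{for every vertex }i,
\end{equation}
and, for every edge $e$ with endpoints $i,l$ in either order,
\begin{equation}\label{eq:edge}
|D(X_e,c_i)-D(X_e,c_l)|\le\Delta,\qquad\norm{c_i-c_l}\ge\theta,\qquad\norm{X_e-c_i}\ge\rho .
\end{equation}
\end{definition}

Whether a pattern is realized depends only on the points that label its edges. The rest of the data and the history of the run play no role.

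\begin{proposition}[A slow window contains a realized pattern]\label{prop:slow}
Suppose that all data points lie in $K$ and that \textup{(G1)} and \textup{(G2)} hold. If some run has a slow window, then some pattern is realized.
\end{proposition}

\begin{proof}
Consider any step of the window, in the notation of~\eqref{eq:drop}, and discard the isolated vertices of its transition graph. The first inequality in~\eqref{eq:edge} follows from~\eqref{eq:drop}. By~\eqref{eq:drop} and~\eqref{eq:convex}, we also have $|C_i'|\norm{c_i'-c_i}^2\le2\Delta$. Hence
\begin{equation}\label{eq:move}
\norm{S_i-q_ic_i}=|C_i'|\,\norm{c_i'-c_i}\le\sqrt{2n\Delta}=\eta ,
\end{equation}
which is~\eqref{eq:vertex}. A balanced vertex has $\norm{S_i}\le\eta$, so (G1) gives property (ii).

We next separate the centers. The vector $y=|C_i|\1_{C_i'}-|C_i'|\1_{C_i}$ is nonzero, and~\eqref{eq:move} gives $\norm{\sum_jy_jX_j}\le|C_i|\eta$. Thus (G1) forces $|C_i|+|C_i'|>5d$ at every vertex. Suppose that $\norm{c_i-c_l}<\theta$ for two vertices. One of the pairs $(C_i,C_l)$ and $(C_i',C_l')$ contains more than $5d$ points in total. By~\eqref{eq:move}, its two means are within $2\theta$ of each other. The two clusters lie on opposite sides of a hyperplane, so the average distance of their points to that hyperplane is at most $2\theta$. The nearest $5d$ points are then all within $10d\theta$, contradicting (G2).

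For an edge $e$ with endpoints $i,l$, the first inequality in~\eqref{eq:edge} and~\eqref{eq:convex} give $\norm{X_e-c_l}\le\sqrt\kappa\norm{X_e-c_i}+\eta$. Therefore $\theta\le2\sqrt\kappa\norm{X_e-c_i}+\eta$, and $\norm{X_e-c_i}\ge\rho$. This completes~\eqref{eq:edge}. At a vertex of degree one, \eqref{eq:move} would give $\norm{X_e-c_i}\le\eta<\rho$. So property (i) holds too.

It remains to find a step with property (iii). List the values of the cluster in Lemma~\ref{lem:epoch}, omitting immediate repetitions. Some three consecutive entries $C^1,C^2,C^3$ are pairwise distinct. Let $(q,S)$ and $(q',S')$ belong to the two steps between them. Suppose that the degrees of this cluster in the two steps sum to at most $5d$. Then $q\ne0$ by (ii). Three distinct vertices of a cube are not collinear, so
\[
y=q'(\1_{C^2}-\1_{C^1})-q(\1_{C^3}-\1_{C^2})
\]
is nonzero. It has at most $5d$ nonzero entries, each of size at most $|q|+|q'|\le5d$. The means of $C^1$ and $C^2$ are within $\eta$, so~\eqref{eq:move} gives
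\[
\Bigl\lVert\sum_jy_jX_j\Bigr\rVert=\norm{q'S-qS'}\le\bigl(|q|+|q'|+|qq'|\bigr)\eta\le9d^2\eta .
\]
This contradicts (G1). In one of the two steps the cluster therefore has degree greater than $5d/2$. Its connected component, after relabelling the vertices, is a realized pattern.
\end{proof}

\section{Tree coordinates and the probability of a pattern}\label{sec:patterns}

A union bound over patterns costs a polynomial factor for each edge. We must therefore find a number of unlikely events proportional to the number of edges. Edges outside a spanning tree will supply slabs, and internal vertices of the tree will supply shells.

\subsection{Counting the usable constraints}

For each pattern, fix a root, choosing an unbalanced vertex if there is one. Fix also a depth-first search tree of the underlying undirected multigraph from this root. Every non-tree edge then joins a vertex to one of its ancestors. Let $b$, $m$ and $z$ be the numbers of vertices, edges and balanced vertices. Let $r_1=m-b+1$ be the number of non-tree edges. Let $r_2$ be the number of unbalanced non-root vertices that have a child, and put $r=\max\{r_1,r_2\}$.

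\begin{lemma}[Graph counts]\label{lem:count}
Every pattern satisfies
\[
b\le m,\qquad r\le m\le\tfrac{13}4r,\qquad dz\le\tfrac12r,\qquad\tfrac34r\ge\gamma .
\]
If all vertices are balanced, then also $r\ge5d$ and $m\le\frac54r$.
\end{lemma}

\begin{proof}
Property (i) gives $b\le m$, and hence $r\le m$. It also shows that every term is nonnegative in the identity
\[
\sum_i(\deg i-2)=2r_1-2 .
\]
A balanced vertex contributes at least $5d-1\ge4d$. Hence $dz\le r_1/2$ and $z\le r_1/4$. Property (iii) gives $r_1>5d/4$. So $r\ge3$ when $d=2$ and $r\ge4$ when $d\ge3$, which proves $\frac34r\ge\gamma$.

A vertex without children has degree at least two, so it is the lower endpoint of a non-tree edge. There are thus at most $r_1$ such vertices. It follows that $b-1\le r_1+r_2+z$ and
\[
m=r_1+b-1\le2r_1+r_2+z\le\tfrac{13}4r .
\]
If $z=b\ge2$, the identity gives $r_1\ge5d$, and $m\le r_1+z\le\frac54r$.
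\end{proof}

\subsection{A single pattern}

\begin{proposition}[Probability of realization]\label{prop:single}
A fixed pattern is realized with probability at most
\[
(4M)^m\,(m\varepsilon)^r\,(3Rm)^{dz}\,\chi,
\]
where $\chi=\eta^{-d}$ if all vertices are balanced and $\chi=1$ otherwise.
\end{proposition}

\begin{proof}
We change coordinates, replace the unknown centers by approximations, and then expose the coordinates in two different orders.

Take as coordinates the $b-1$ vectors $S_i$ of the non-root vertices and the $r_1$ points on the non-tree edges. Let $e$ be the tree edge joining a vertex $i$ to its parent. Summing $S_l$ over the subtree of $i$ cancels all edges inside that subtree, so
\begin{equation}\label{eq:tree}
\pm X_e=\sum_{l\text{ in the subtree of }i}S_l\;+\sum_{\substack{f\text{ a non-tree edge with exactly}\\ \text{one end in the subtree}}}\pm X_f .
\end{equation}
The change of coordinates is therefore a linear bijection, and each point is a signed sum of at most $m$ coordinates. Shift the coordinates by independent vectors, each uniform on the ball of radius $1/m$. Every point moves by at most $1$. By Lemma~\ref{lem:shift}, at the price of a factor $M^m$, we may assume that \emph{the coordinates are independent and uniform on fixed balls of radius $1/m$}.

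Fix an $\eta$-net in $K$ of size at most $(3R/\eta)^d$. For each balanced vertex, fix a net point $\hat c_i$; we will sum over the at most $(3R/\eta)^{dz}$ choices. For each unbalanced vertex, let $\hat c_i$ be the Euclidean projection of $S_i/q_i$ onto $K$. If the pattern is realized with centers $c_i$, then for one of these choices $\norm{\hat c_i-c_i}\le\eta$ at every vertex, by~\eqref{eq:vertex}. Call this event $E$. Let $z'$ be the number of balanced non-root vertices. On $E$, each of them has $\norm{S_i}\le\eta$, which has probability at most $(m\eta)^d$.

For the first order, expose all the coordinates $S_i$. Since $\sum_iS_i=0$, this also determines the sum at the root, and hence every $\hat c_i$. On $E$, conditions~\eqref{eq:edge} and~\eqref{eq:lip} show that each non-tree edge $f$ with endpoints $i,l$ satisfies
\[
X_f\in K,\qquad\norm{\hat c_i-\hat c_l}\ge\theta/2,\qquad|D(X_f,\hat c_i)-D(X_f,\hat c_l)|\le3\kappa R\eta .
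\]
The points $X_f$ are still independent and uniform. Lemma~\ref{lem:layer}(a) gives
\begin{equation}\label{eq:first}
\PP(E)\le(m\eta)^{dz'}(m\varepsilon)^{r_1}.
\end{equation}

For the second order, expose all non-tree points. Then expose the coordinates $S_i$ one at a time, with children before parents. Consider the turn of an unbalanced non-root vertex $l$ that has a child. Fix one child $i$, and let $e$ be the tree edge between them. By~\eqref{eq:tree}, the point $X_e$ is already determined, and so is $\hat c_i$. If $X_e\notin K$, then $E$ fails. Otherwise, on $E$,
\[
\norm{S_l/q_l-c_l}\le\eta,\qquad\norm{c_l-X_e}\ge\rho,\qquad|D(X_e,c_l)-D(X_e,\hat c_i)|\le2\kappa R\eta .
\]
Given the past, $S_l/q_l$ is uniform on a ball of radius $1/(m|q_l|)$. Apply Lemma~\ref{lem:layer}(b) with $x=X_e$ and $v=D(X_e,\hat c_i)$. A point $c_l\in K$ with these three properties exists with conditional probability at most $m|q_l|\varepsilon$. Each balanced non-root vertex contributes at most $(m\eta)^d$ at its own turn. The product of the factors $|q_l|$ is at most $\prod_l2^{\deg l}=4^m$. Thus
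\begin{equation}\label{eq:second}
\PP(E)\le4^m(m\eta)^{dz'}(m\varepsilon)^{r_2}.
\end{equation}

Use~\eqref{eq:first} if $r=r_1$, and~\eqref{eq:second} otherwise. By the choice of root, $z'=z$ unless all vertices are balanced, in which case $z'=z-1$. In both cases
\[
(3R/\eta)^{dz}(m\eta)^{dz'}\le(3Rm)^{dz}\chi .
\]
Summing over the net points and restoring the factor $M^m$ proves the claim.
\end{proof}

The last display explains the treatment of balanced vertices. Their centers cannot be recovered from the reassigned points and must be enumerated. The condition $\norm{S_i}\le\eta$ cancels the power of $\eta$ in the cost of that enumeration.

\subsection{All patterns}

\begin{proposition}[Union bound]\label{prop:union}
If $A_0$ is large enough, the probability that some pattern is realized is at most $\lambda^\gamma$.
\end{proposition}

\begin{proof}
By property (iii), patterns exist only if $d\le n$, so assume $d\le n\le N$. The number of patterns with given $b$ and $m$ is at most
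\[
\binom nm b^{2m}\le(\ee nk)^m(b/m)^m .
\]
Since $b\le m$ and $r\le m$, we have $(b/m)^mm^r\le b^r\le k^r$. Since $z\le b$ and $u\le\ee^u$,
\[
m^{dz}=(bd)^{dz}\Bigl(\frac m{bd}\Bigr)^{dz}\le(kd)^{dz}\ee^m .
\]
By Proposition~\ref{prop:single} and $dz\le r/2$, the patterns with given $(b,m,z,r)$ therefore contribute at most
\begin{equation}\label{eq:class}
(30Nk)^m\,(k\varepsilon)^r\,(3Rkd)^{r/2}\,\chi .
\end{equation}
Recall from~\eqref{eq:scales} that $\varepsilon=6000\,d^2\kappa^{3/2}RN^{5/4}\eta\lambda^{-1/4}$.

If $z<b$, then $\chi=1$ and $m\le\frac{13}4r$. The quantity~\eqref{eq:class} is at most
\[
\Bigl[A\,N^{9/2}k^{19/4}d^{5/2}(\kappa R)^{3/2}\,\eta\,\lambda^{-1/4}\Bigr]^r\le\Bigl[AA_0^{-1}\lambda^{3/4}\Bigr]^r .
\]
If $z=b$, then $m\le\frac54r$ and $r\ge5d$, so $\chi\le\eta^{-r/5}$. The quantity~\eqref{eq:class} is at most
\[
\Bigl[A\,N^{5/2}k^{11/4}d^{5/2}(\kappa R)^{3/2}\,\eta^{4/5}\lambda^{-1/4}\Bigr]^r\le\Bigl[AA_0^{-4/5}\lambda^{11/20}\Bigr]^r .
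\]
Both estimates use $d\le N$. In the first case $\frac34r\ge\gamma$, and in the second $\frac{11}{20}r\ge\frac{11}4d\ge\gamma$. For large $A_0$, both are at most $128^{-r}\lambda^\gamma$. For each $r$ there are at most $(4r)^3\le64^r$ triples $(b,m,z)$. Summing over $r\ge1$ completes the proof.
\end{proof}

\section{The polynomial bound and its consequences}\label{sec:main}

\subsection{The tail of the running time}

\begin{theorem}[Polynomial smoothed complexity]\label{thm:main}
Let $d\ge2$, and suppose that Assumptions~\ref{ass:shift} and~\ref{ass:cond} hold. There is an absolute constant $A$ such that, with
\[
B=A\,n^{12}M^{10}k^{10}d^4\kappa^5R^6,
\]
every $t>0$ satisfies
\[
\PP\bigl(T>tB\ \text{ and }\ X_1,\dots,X_n\in K\bigr)\le3\,t^{-\min\{d,3\}/2}.
\]
\end{theorem}

\begin{proof}
The claim is trivial for $t<1$. Otherwise take $\lambda=t^{-1/2}$. By Lemma~\ref{lem:general} and Proposition~\ref{prop:union}, outside an event of probability $3\lambda^\gamma$, conditions (G1) and (G2) hold and no pattern is realized. If also the data lie in $K$, Proposition~\ref{prop:slow} shows that no run has a slow window.

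Divide the steps of a run into consecutive blocks of four. At most $k$ blocks contain a deletion, and every other complete block lowers $\Psi$ by more than $\Delta$. By~\eqref{eq:convex}, $\Psi(\cP_1)\le n\kappa R^2/2$. Hence
\[
T\le4\Bigl(k+1+\frac{n\kappa R^2}{2\Delta}\Bigr)
=4(k+1)+4A_0^2\,n^2N^{10}k^{10}d^4\kappa^5R^6\,t\le tB.\qedhere
\]
\end{proof}

Integrating the tail up to the worst-case bound~\eqref{eq:worst} gives
\begin{equation}\label{eq:mean}
\EE T\le W\,\PP(\text{some }X_j\notin K)+
\begin{cases}7B,&d\ge3,\\ (1+3\log W)B,&d=2.\end{cases}
\end{equation}

\subsection{Squared Euclidean distance}

The following corollary treats the Gaussian model and the bounded-density model used in smoothed analyses of other local search methods \citep{ERV}.

\begin{corollary}[Euclidean $k$-means]\label{cor:euclid}
Let $d\ge2$ and $D(x,c)=\norm{x-c}^2$.
\begin{enumerate}[label=\textup{(\alph*)},leftmargin=*]
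\item If the points $X_j\sim\mathcal N(\mu_j,\sigma^2I)$ are independent, with $\mu_j\in[0,1]^d$ and $0<\sigma\le1$, then
\[
\EE T=O\bigl(n^{12}k^{14}d^{10}\sigma^{-6}\log^4n\bigr).
\]
\item If the points are independent, with densities on $[0,1]^d$ bounded by $\Phi$, then
\[
\EE T=O\bigl(n^{12}k^{11}d^{13}\Phi^{10}\log n\bigr).
\]
\end{enumerate}
\end{corollary}

\begin{proof}
Here $\kappa=1$ and $\log W=O(kd\log n)$. For (a), let $K$ be the closed neighborhood of the cube of radius $\sigma(\sqrt d+\sqrt{2\log(nW)})$. By Gaussian concentration, some point leaves $K$ with probability at most $1/W$. Example~\ref{ex:noise}(a) gives $M=2$ and $R=O(d\sqrt{k\log n}/\sigma)$. For (b), take $K=[0,1]^d$. Example~\ref{ex:noise}(b) gives $M=\ee\Phi$ and $R=2d^{3/2}$. Now apply~\eqref{eq:mean}. The extra factor in dimension two is $O(k\log n)$.
\end{proof}

\subsection{Divergences with a singular boundary}

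For the information-theoretic divergences, the Hessian is unbounded near the boundary of the domain. When $d\ge3$, the tail in Theorem~\ref{thm:main} is light enough to sum over a sequence of sets $K$.

\begin{proposition}[Unbounded conditioning]\label{prop:exhaust}
Let $d\ge3$, and suppose that Assumption~\ref{ass:shift} holds. Suppose that for each $u\ge1$ there is a set $K_u$ satisfying Assumption~\ref{ass:cond} with $\kappa^5R^6\le Lu$, and that $K_u$ contains all the data with probability at least $1-u^{-4}$. Then $\EE T=O(n^{12}M^{10}k^{10}d^4L)$.
\end{proposition}

\begin{proof}
Let $F_j$ be the event that $j\ge0$ is the least index for which $K_{2^j}$ contains all the data. Almost surely one of these events occurs, and $\PP(F_j)\le16^{1-j}$. Put $B_*=An^{12}M^{10}k^{10}d^4L$. By Theorem~\ref{thm:main},
\[
\EE[T\1_{F_j}]\le2^jB_*\int_0^\infty\min\{\PP(F_j),3t^{-3/2}\}\,dt\le7\cdot2^jB_*\,\PP(F_j)^{1/3}.
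\]
These bounds sum to $O(B_*)$, because $16^{1/3}>2$.
\end{proof}

We apply this to perturbations that respect the domain. Fix a noise level $s\in(0,1]$, and put $\alpha=104$. The \emph{Gamma perturbation} of a vector $\mu$ with entries in $[0,1]$ has independent coordinates $sG_\ell$, where $G_\ell$ is Gamma with shape $\alpha+\mu_\ell/s$ and scale one. Coordinate $\ell$ has mean $\mu_\ell+\alpha s$ and variance $s\mu_\ell+\alpha s^2$, so the noise vanishes as $s\downarrow0$. For $\mu$ in the probability simplex of $\RR^{d+1}$, the \emph{Dirichlet perturbation} is the Gamma perturbation divided by the sum of its coordinates. The unperturbed points may have zero entries.

\begin{corollary}[Information-theoretic divergences]\label{cor:kl}
Let $d\ge3$, and perturb $n$ arbitrary points independently. Then $\EE T\le\poly(n,k,d,1/s)$ in each of the following cases:
\begin{enumerate}[label=\textup{(\alph*)},leftmargin=*]
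\item the generalized I-divergence, $\phi(x)=\sum_\ell x_\ell\log x_\ell$, under Gamma perturbations of points in $[0,1]^d$;
\item the Itakura--Saito divergence, $\phi(x)=-\sum_\ell\log x_\ell$, under the same perturbations;
\item the Kullback--Leibler divergence, under Dirichlet perturbations of points in the simplex.
\end{enumerate}
\end{corollary}

\begin{proof}
If $G$ is Gamma with shape $\beta\ge\alpha$, then $\PP(G\le t)\le t^\alpha$ for $t\le1$, and $\EE G^\alpha\le(\beta+\alpha)^\alpha$. Here $s(\beta+\alpha)\le3\alpha$, and there are at most $2nd$ coordinates in total. By Markov's inequality and a union bound, for $v\ge1$ all the unnormalized coordinates lie in
\[
I_v=\Bigl[\frac{s}{4ndv},\ 12\alpha ndv\Bigr]
\]
with probability at least $1-v^{-\alpha}$. The ratio of the endpoints is $\Lambda=48\alpha n^2d^2v^2/s$.

In (a) and (b), the coordinate densities are unimodal and bounded by $1/s$. Example~\ref{ex:noise}(c) gives $M=2$ and $\tau=s/(3d)$. On $K=I_v^d$ we may take $\kappa=\Lambda^2$ and $R\le\poly(n,d,1/s)\,v$.

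In (c), identify the affine hull of the simplex isometrically with $\RR^d$. The density is proportional to $\prod_\ell x_\ell^{a_\ell}$, where $a_\ell=\alpha-1+\mu_\ell/s\ge1$. It is log-concave, with mode $(a_\ell/\bar a)_\ell$, where $\bar a=\sum_\ell a_\ell\le2\alpha d+1/s$. Since $\log(1+t)\ge t-t^2$ for $|t|\le\frac12$, the density is at least $\ee^{-1/4}$ times its maximum within distance $1/(2\bar a)$ of the mode. Example~\ref{ex:noise}(d) gives $M=2$ and $\tau=1/(8\bar ad)$. Let $K$ consist of the points of the simplex whose coordinates are all at least $1/((d+1)\Lambda)$. It contains the data on the event above. The generator is $\sum_\ell x_\ell\log x_\ell$, so we may take $\kappa=(d+1)\Lambda$ and $R=\sqrt2/\tau$.

In all three cases $\kappa^5R^6\le\poly(n,d,1/s)\,v^{26}$. Taking $v=u^{1/26}$ gives failure probability at most $u^{-4}$, and Proposition~\ref{prop:exhaust} applies.
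\end{proof}

\section{Scope and interpretation}\label{sec:scope}

Theorem~\ref{thm:main} shows that the polynomial smoothed running time of $k$-means depends neither on Euclidean distance nor on Gaussian noise. Besides the conditioning bounds, the proof uses three properties of the divergence: the best center is the mean, ties between fixed centers occur on a hyperplane, and the divergence grows as a center moves directly away from a point. All three hold for Bregman divergences.

The perturbation model deserves one qualification. \citet{MR13} work with an axiomatic class of laws, described by a density bound and a bound on the mass near hyperplanes. Assumption~\ref{ass:shift} implies bounds of both kinds, but it is stronger in high dimension. If one knows only that the densities on a cube are at most $\sigma^{-d}$, our bound is polynomial in $\sigma^{-d}$, and hence in $1/\sigma$ only for fixed $d$. For the Gaussian, unimodal product, Gamma and Dirichlet laws above, the dependence on the dimension is polynomial.

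The restriction $d\ge3$ and the large constant $\alpha$ in Corollary~\ref{cor:kl} serve to make the tail integrable. The high-probability statement in Theorem~\ref{thm:main} holds in the plane as well, and needs only a single polynomially conditioned set that is likely to contain the data.

We do not claim that the exponents are optimal. The proof bounds the worst window over all possible runs and charges that small decrease to every window. The true degree of the polynomial remains open, even for squared Euclidean distance.

\end{document}
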